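# An Exact Exponential Threshold for Importance Sampling with Ordered Data in a Restricted Survival Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A sample of size $n$ has survival function $(1-F_0)(1-G)$, where $F_0$ is known and has a positive continuous density, and $G$ has a nonincreasing density. Under a Dirichlet prior with full support on the Khintchine measure of $G$, the Bayes estimator can be computed by sequential importance sampling, and it has been recommended that the data first be put in decreasing order. We ask how many runs $N$ are then needed for the computed estimator to be consistent. If $\log N=o(n)$ and $G$ has unbounded support, the estimate of the sampling distribution converges to $F_0$, whatever $G$ is. If the density of $G$ is bounded with a strict maximum at zero, and logarithmic moment conditions hold, the estimator is consistent if and only if $\liminf n^{-1}\log N\ge\kappa$. The constant $\kappa\in(0,1-\log 2]$ is given in closed form. Without the ordering, every positive exponent suffices under the same conditions.

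## 1 Introduction

A unit is exposed to two independent risks. One has a known lifetime distribution $F_0$, the other has an unknown distribution $G$, and only the time of failure is recorded. The paper from which we start, referred to as [S], recalls that both nonparametric maximum likelihood and a Dirichlet prior on $G$ give inconsistent estimators here. It obtains a consistent one, under a tail condition, by writing $G$ as a scale mixture of uniforms and giving the mixing measure a Dirichlet prior, as in Lo (1984).

That estimator is a ratio of $n$-fold integrals. In [S] it is evaluated from $N$ independent runs of an importance sampler adapted from Escobar (1994), after the data have been put in decreasing order. The ordering is attractive, because every scale already drawn then exceeds every observation still to come, and it is reported to make the computation much more efficient. The limit theorems of [S] let $n\to\infty$ for the exact estimator, or $N\to\infty$ for fixed data. We ask how $N$ must grow with $n$ for the estimator that is actually computed to be consistent.

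Samplers of this kind were developed by Kong, Liu and Wong (1994) and Liu (1996), and remain in use for mixtures (Hairault, Robert and Rousseau, 2022). Fong and Lehmann (2022) observed numerically, for a different survival sampler, that a random order can do much better than a structured one. In combinatorial counting, Bezáková et al. (2012) proved exponential lower bounds for sequential importance sampling, and Diaconis and Kolesnik (2021) found exponents that depend on the order.

The closest general result is that of Chatterjee and Diaconis (2018). When the log weight is concentrated under the target, the number of runs required is roughly the exponential of its mean. For the self-normalized estimator, their proof of necessity uses an integrand built from the weights. It does not tell us whether a given estimate fails below the threshold, or what it converges to. We take up these questions for the estimator of [S], where we know of no earlier treatment.

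The third section deals with ordered data. A scale below $x$ cannot be drawn until all observations above $x$ have been processed, and it must then compete with order $n$ earlier draws. Theorem 3.1 shows that with subexponentially many runs such scales never catch up. If $G$ has unbounded support, the unknown risk disappears from the estimate altogether. Theorem 3.2 locates the weighted runs when $N=e^{rn+o(n)}$, under logarithmic moment conditions. Theorem 3.3 adds the assumption that the density of $G$ is bounded with a strict maximum at zero, and shows that the exact threshold for consistency is

$$\kappa=1+\mathrm E\log \mathrm E(V\mid Z).$$

Here $Z$ is an observation, and $V$ is its survival function given its latent scale, evaluated at $Z$. In the fourth section we show that the exponent is zero for unordered data, and evaluate $\kappa$ for the example of [S].

## 2 Pre-requisites

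### 2.1 The Model and the Scheme

A bar on a distribution function denotes its survival function. For $0<\eta<\infty$, let $H_\eta$ be the law of the minimum of an $F_0$ variable and an independent uniform variable on $(0,\eta)$. Put $H_\infty=F_0$ and $H_0=\delta_0$. For $0<z<\eta\le\infty$, the survival function and density are

$$\bar H_\eta(z)=\bar F_0(z)\Big(1-\frac z\eta\Big),\qquad h_\eta(z)=f_0(z)+\frac{\bar F_0(z)-zf_0(z)}{\eta}.\tag{1}$$

Both vanish for $z\ge\eta$. For $z<\eta$ we have

$$h_\eta(z)\text{ lies between }f_0(z)\text{ and }\bar F_0(z)/z,\qquad h_\eta(z)\le f_0(z)+1/\eta.\tag{2}$$

For a probability measure $P$ on $[0,\infty]$, write $H_P=\int H_\eta\,dP$ and $h_P=\int h_\eta\,dP$. The map $P\mapsto H_P$ is one to one. Indeed, the limits of $\bar H_P/\bar F_0$ at $0$ and $\infty$ give the masses of $P$ at those points, and its second derivative is $P(d\eta)/\eta$.

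The observations $Z_1,Z_2,\dots$ are i.i.d. from $H=H_Q$, with density $h=h_Q$. The true Khintchine measure $Q$ is carried by $(0,\infty)$, and $b\le\infty$ is the right endpoint of its support. The prior is Dirichlet with parameter $\alpha$ of total mass $M$. Under it the latent scales $\omega=(\eta_1,\dots,\eta_n)$ have the exchangeable Pólya urn law $\Pi_n$, in which $\eta_i$ given its predecessors has law $(\alpha+\sum_{j<i}\delta_{\eta_j})/(M+i-1)$ (Blackwell and MacQueen, 1973).

The scheme is specified by a function $a(z)>0$ and by probability measures $\phi_z$ equivalent to the restriction of $\alpha$ to $(z,\infty)$. Define $A$ by $h_\eta(z)\alpha(d\eta)=A(z,\eta)a(z)\phi_z(d\eta)$. List the data as $z_1,\dots,z_n$. A *run* draws successively

$$\eta_i\sim\frac1{S_i}\Big[a(z_i)\phi_{z_i}+\sum_{j<i}h_{\eta_j}(z_i)\delta_{\eta_j}\Big],\qquad S_i=a(z_i)+\sum_{j<i}h_{\eta_j}(z_i).$$

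Let $R_n$ be its law. Call $i$ *new* if $\eta_i$ differs from its predecessors. The weight of the run is

$$W(\omega)=\prod_{i=1}^n\frac{S_i}{(M+i-1)h(z_i)}\prod_{i\text{ new}}A(z_i,\eta_i).$$

The denominators cancel from the estimator and are included for convenience. They give

$$\mu_n(d\omega):=W(\omega)R_n(d\omega)=\prod_{i=1}^n\frac{h_{\eta_i}(z_i)}{h(z_i)}\;\Pi_n(d\omega).\tag{3}$$

Thus $\mu_n$ is a multiple of the exact posterior law of $\omega$. Both $R_n$ and $\mu_n$ are carried by the set where $\eta_i>z_i$ for all $i$, and we consider only such $\omega$. The scheme of [S] has $a\equiv M$. Ordinary sequential imputation has $A\equiv1$.

Take $N=N_n$ independent runs $\omega^1,\dots,\omega^N$. Let $W_s$ be their weights, normalized to add to one, and let $P^s$ be the empirical law of the scales in run $s$. The computed estimator of $Q$ is

$$\hat P_n=\frac{\alpha+n\sum_sW_sP^s}{M+n}.$$

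We call it *consistent* if $\hat P_n\to Q$ weakly, in probability with respect to the data and the runs together. This is equivalent to weak consistency of the induced estimate of $G$, or of $H$.

**Assumptions**

**(B1)** $f_0$ is continuous and positive on $[0,\infty)$. The measure $\alpha$ is nonatomic with support $[0,\infty)$. The function $a$ is bounded on compact subsets of $(0,\infty)$.

**(B2)** The functions $\log z$, $\log f_0(z)$ and $\log a(z)$ are $H$-integrable. There is a nondecreasing $H$-integrable function $\ell_0$ with $|\log A(z,\eta)|\le\ell_0(z)$ for $\eta>z$.

We assume (B1) throughout. It has the following consequence, since the integrand below is locally bounded and jointly continuous off $\eta=z$.

**Fact 2.1** *For $f$ continuous on $[0,\infty]^2$, the map $(P,z)\mapsto\int f(\eta,z)h_\eta(z)P(d\eta)$ is continuous wherever $0<z<\infty$ and $P\{z\}=0$.*

**Fact 2.2** *Under (B2) there is an $H$-integrable $\ell$ such that, for $0<z<b$ and $\eta>z$, the logarithms of $h_\eta(z)$, $h(z)$, $a(z)/M$, $A(z,\eta)$ and $\alpha(z,\infty)$ are at most $\ell(z)$ in absolute value.*

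PROOF. Both $\bar F_0(z)$ and $Q(z,\infty)$ lie between $\bar H(z)$ and $1$, and $-\log\bar H(Z_1)$ is exponentially distributed. With (2), this deals with $h_\eta$ and $h$. For the last function use $\alpha(z,\infty)=a(z)\int A(z,\eta)h_\eta(z)^{-1}\phi_z(d\eta)$. □

### 2.2 Kullback–Leibler Divergence

Write $D(\pi\|\nu)=\int\log(d\pi/d\nu)\,d\pi$, with the value $\infty$ unless $\pi\ll\nu$. The following facts are standard; see Dupuis and Ellis (1997).

**Fact 2.3** *For probability measures on compact metric spaces:*

*(a) $D(\pi\|\nu)=\sup_f\{\int f\,d\pi-\log\int e^f\,d\nu\}$, the supremum being over continuous $f$.*

*(b) The divergence of two joint laws is the divergence of their marginals plus the average divergence of their conditional laws. Applying a measurable map to both measures cannot increase it.*

*(c) If $q$ is bounded and $\nu_q$ is the probability measure proportional to $e^{-q}\nu$, then*

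$$D(\pi\|\nu)+\int q\,d\pi=D(\pi\|\nu_q)+D(\nu_q\|\nu)+\int q\,d\nu_q.$$

## 3 Computed Estimator - Ordered Case

In this section $z_1>\dots>z_n$. Until Theorem 3.3 we condition on the data. Statements hold for almost every data sequence, with a null set that does not depend on $(N_n)$, and they also hold along subsequences of $n$.

### 3.1 Subexponentially Many Runs

The first theorem allows an extra operation. A *resampling* replaces each of the $N$ partial runs by a copy of one of them, by any rule that depends on the past and on independent randomness.

**Theorem 3.1** *Suppose that at most $m=m_n\ge0$ resamplings are made, at times that may depend on the past, and that $(m+1)\log N=o(n)$. Then for every $x\in(0,b)$,*

$$\max_sP^s(0,x]\to0\quad\text{in probability}.$$

*Hence $\hat P_n$ is inconsistent at every nondegenerate $Q$, whatever weights are used. If $b=\infty$, then $H_{\hat P_n}\to F_0$ in total variation, in probability.*

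PROOF. Fix $\epsilon>0$ and choose $\delta\in(0,x)$ with $H(\delta)<\epsilon/2$. For one run, let

$$y_i=1+\#\{j\le i:z_j\ge\delta,\ \eta_j\le x\}.$$

This count can increase only when $z_i\in[\delta,x)$. At such a step, for large $n$, we have $i-1\ge n\bar H(x)/2$. All earlier scales exceed $z_i$, so by (2) the numbers $h_{\eta_j}(z_i)$, $j<i$, lie between two positive constants. Also $a(z_i)$ is bounded. The conditional probability of an increase is therefore at most $Cy_{i-1}/n$.

Put $\lambda_i=(1+2C/n)^{-i}$. Since $e^\lambda-1\le2\lambda$ on $[0,1]$,

$$\mathrm E(e^{\lambda_iy_i}\mid\text{past})\le e^{\lambda_iy_{i-1}}(1+2C\lambda_iy_{i-1}/n)\le e^{\lambda_{i-1}y_{i-1}}.$$

A resampling multiplies $\sum_s\exp(\lambda_iy_i^s)$ by at most $N$. This sum, divided by $N$ once for each resampling made so far, is thus a supermartingale starting at $eN$. As $\lambda_n\ge e^{-2C}$,

$$\Pr\big(\max_sy_n^s>\epsilon n/2\big)\le eN^{m+1}\exp(-e^{-2C}\epsilon n/2)\to0.$$

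Eventually fewer than $\epsilon n/2$ observations lie below $\delta$, which proves the first assertion. A nondegenerate $Q$ charges $(0,x)$ for some $x<b$. Finally, $H_\eta\to F_0$ in total variation as $\eta\to\infty$, by Scheffé's theorem. □

From now on there is no resampling, and (B2) is assumed.

### 3.2 Large Deviations of a Run

We summarize a run by $\pi_n=n^{-1}\sum_i\delta_{(\eta_i,z_i)}$. This is an element of the compact space of probability measures on $[0,\infty]^2$, with the weak topology. We use the following notation.

- $\mathcal C$ is the compact convex set of those $\pi$ that are carried by $\{\eta\ge z\}$ and have second marginal $H$. Every limit point of a sequence $\pi_n$ belongs to $\mathcal C$.
- $P_\pi$ is the first marginal of $\pi$, and $\Gamma_P(d\eta,dz)=P(d\eta)H_\eta(dz)$.
- $P_z(d\eta)=h_\eta(z)P(d\eta)/h_P(z)$ is the conditional law of $\eta$ given $z$ under $\Gamma_P$.
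- For $\pi\in\mathcal C$ and $0<z<b$, let $g_\pi(z)=\int 1\{y>z\}\,h_\eta(z)\,\pi(d\eta,dy)$.

For $\pi\in\mathcal C$ define

$$I(\pi)=D(\pi\|\Gamma_{P_\pi}),\qquad w(\pi)=\int\log\frac{g_\pi}{h\bar H}\,dH,\qquad J(\pi)=I(\pi)+w(\pi),$$

and put $I=\infty$ off $\mathcal C$. These will be, respectively, the rate function of the posterior, the log weight per observation, and the rate function of a run.

Let $(\eta,Z)$ have law $\Gamma_Q$, and put

$$V=\bar F_0(Z)(1-Z/\eta),\qquad\kappa=1+\mathrm E\log\mathrm E(V\mid Z).\tag{4}$$

**Lemma 3.1** *(a) $I$ is convex and lower semicontinuous, and vanishes only at $\Gamma_Q$. For $\pi\in\mathcal C$ and any $P$, we have $I(\pi)\le D(\pi\|\Gamma_P)$.*

*(b) $w$ is finite and continuous on $\mathcal C$.*

*(c) $J(\delta_\theta\times H)=0$ for $b\le\theta\le\infty$, and $J(\Gamma_Q)=\kappa$.*

*(d) $0\le\kappa\le1-\log2$, and $\kappa=0$ only if $Q$ is degenerate.*

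PROOF. (a) For continuous $f$, the function $\Lambda_f(\eta)=\log\int e^{f(\eta,z)}H_\eta(dz)$ is continuous on $[0,\infty]$. For $\pi\in\mathcal C$,

$$I(\pi)=\sup_f\int(f-\Lambda_f)\,d\pi.\tag{5}$$

Here "$\le$" follows from Fact 2.3(a) and Jensen's inequality, and "$\ge$" follows by applying Fact 2.3(a) to $f-\Lambda_f$. This gives convexity and lower semicontinuity. If $I(\pi)=0$, then $\pi=\Gamma_P$ with $H_P=H$, so $P=Q$. The inequality follows from Fact 2.3(b).

(b) On $\{\eta\ge y\}$, the integrand defining $g_\pi(z)$ is bounded, and it is continuous off the null set $\{y=z\}$. So $g_\pi(z)$ is continuous in $\pi$. Also $|\log(g_\pi/\bar H)|\le\ell$, and dominated convergence applies.

(c) At $\delta_\theta\times H$ we have $g_\pi=\bar Hh_\theta$, so that $w=-D(H\|H_\theta)=-I$. At $\Gamma_Q$ we have $g_\pi(z)=h(z)\mathrm E(V\mid Z=z)$, and $-\int\log\bar H\,dH=1$.

(d) The variable $V=\bar H_\eta(Z)$ is uniform on $(0,1)$. Jensen's inequality gives

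$$-1=\mathrm E\log V\le\mathrm E\log\mathrm E(V\mid Z)\le\log\tfrac12.$$

Equality on the left forces $Q_z$ to be degenerate for $H$-almost every $z$. Since $Q_z$ is equivalent to $Q$ restricted to $(z,\infty)$, the measure $Q$ is then degenerate. □

The next lemma does not depend on the order of the data, because $\Pi_n$ is exchangeable. Its upper bound uses the first moment argument of Schwartz (1965).

**Lemma 3.2** *For all closed $F$ and open $O$,*

$$\limsup\tfrac1n\log\mu_n(\pi_n\in F)\le-\inf_FI,\qquad\liminf\tfrac1n\log\mu_n(\pi_n\in O)\ge-\inf_OI.$$

PROOF. *Upper bound.* By (3), the integral $\int\exp\{n\int(f-\Lambda_f)\,d\pi_n\}\,d\mu_n$ has expectation at most one over the data. Almost surely it is eventually at most $n^2$, for each $f$ in a countable dense family. The open set $\{\pi:\int(f-\Lambda_f)\,d\pi>t\}$ then receives mass at most $n^2e^{-nt}$. If $t<\inf_FI$, finitely many such sets cover $F\cap\mathcal C$, by (5). What remains of $F$ is closed and disjoint from $\mathcal C$, so $\pi_n$ eventually avoids it.

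*Lower bound.* The topology has a countable base, so it suffices to treat a fixed $O$ and a fixed $\pi\in O$ with $I(\pi)<\infty$. Adjoin variables $\xi_i$ so that the pairs $(\xi_i,Z_i)$ are i.i.d. from $\pi$. Note that $\xi_i>Z_i$ almost surely.

For an integer $k$, let $t_j=j/\sqrt k$. Define

$$B_j=(t_{j-1},t_j],\qquad B_j'=(t_j,t_{j+1})\qquad(1\le j\le k),$$

$$B_{k+1}=(t_k,\infty],\qquad B'_{k+1}=\big(\max\{t_{k+1},Z_1,\dots,Z_n\},\infty\big).$$

Let $j_i$ be the label of the cell $B_j$ containing $\xi_i$. Put $p_j=P_\pi(B_j)$ and $p_j(z)=\pi(B_j\mid z)$. Let $d_j(z)$ be the infimum of $h_\eta(z)$ over $\eta\in B_j'$ if $j\le k$, and over $\eta>\max(t_k,z)$ if $j=k+1$.

A labelling $\mathbf j=(j_1,\dots,j_n)$ with counts $n_j$ determines the event $\Omega_{\mathbf j}=\{\eta_i\in B'_{j_i}\text{ for all }i\}$. These events are disjoint. With $(x)_n$ denoting the rising factorial, we have, uniformly in $\mathbf j$,

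$$\Pi_n(\Omega_{\mathbf j})=\frac{\prod_j(\alpha(B_j'))_{n_j}}{(M)_n}\ge e^{-o(n)}\frac{\prod_jn_j!}{n!}\ge e^{-o(n)}\prod_ip_{j_i}.$$

The first inequality uses $(x)_m\ge x(m-1)!$ for $m\ge1$, the polynomial growth of $(M)_n/n!$, and $\log\alpha(B'_{k+1})=o(n)$. The last of these holds because $\max_{i\le n}\ell(Z_i)=o(n)$. The second inequality says that a multinomial probability is at most one. Consequently

$$\mu_n(\Omega_{\mathbf j})\ge e^{-o(n)-\sum_iY_i}\prod_ip_{j_i}(Z_i),\qquad Y_i=\log\frac{p_{j_i}(Z_i)\,h(Z_i)}{p_{j_i}\,d_{j_i}(Z_i)}.\tag{6}$$

The $Y_i$ are i.i.d. and integrable. Fact 2.3(b) gives

$$\mathrm E\log\frac{p_{j_1}(Z_1)}{p_{j_1}}\le D(\pi\|P_\pi\times H)=I(\pi)+\mathrm E\log\frac{h_{\xi_1}(Z_1)}{h(Z_1)}.$$

Hence $\mathrm EY_1\le I(\pi)+\mathrm E\log\{h_{\xi_1}(Z_1)/d_{j_1}(Z_1)\}$. The last term tends to zero as $k\to\infty$, by (1) and domination by $2\ell$. Moreover, the sets $B_j\cup B_j'$ have uniformly small diameter in $[0,\infty]$ when $k$ is large.

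Fix $\epsilon>0$ and then a large $k$. Apply the strong law and Fubini's theorem. For almost every data sequence, the conditional probability tends to one that $\sum_iY_i\le n(I(\pi)+\epsilon)$ and $\Omega_{\mathbf j}\subset\{\pi_n\in O\}$. A labelling has conditional probability $\prod_ip_{j_i}(Z_i)$, so summing (6) over these labellings proves the bound. □

**Remark 3.1** It follows that $\mu_n$ has total mass $e^{o(n)}$, and that it gives exponentially small mass to the complement of any neighborhood of $\Gamma_Q$. The exact Bayes estimator is therefore consistent under (B1) and (B2). Any inconsistency of $\hat P_n$ is due to the computation.

Let $\mathcal E_n$ be the set of $\omega$ with at most $n/\sqrt{\log n}$ new indices.

**Lemma 3.3** *(a) For any order of the data, $n^{-1}\log\mu_n(\mathcal E_n^c)\to-\infty$, and $\prod_{i\text{ new}}A(z_i,\eta_i)=e^{o(n)}$ uniformly on $\mathcal E_n$.*

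*(b) For the decreasing order, given $\pi\in\mathcal C$ and $\epsilon>0$, there is a neighborhood $B$ of $\pi$ such that, for all large $n$,*

$$|n^{-1}\log W-w(\pi)|\le\epsilon\quad\text{on }\mathcal E_n\cap\{\pi_n\in B\}.$$

PROOF. (a) Under $\Pi_n$, the number $K$ of new indices is a sum of independent indicators with total mean $O(\log n)$. Thus $\mathrm E\,n^{K/2}=e^{o(n)}$, and $\Pi_n(\mathcal E_n^c)\le\exp\{-\frac12n\sqrt{\log n}+o(n)\}$. The density in (3) is at most $\exp\{2\sum\ell(z_i)\}=e^{O(n)}$, which gives the first claim. For the second, use

$$\sum_{i\text{ new}}\ell(z_i)\le LK+\sum_i\ell(z_i)1\{\ell(z_i)>L\}$$

with $L$ large.

(b) By compactness and the continuity of $w$, it is enough to prove that $n^{-1}\log W\to w(\pi)$ along any subsequence of configurations in $\mathcal E_n$ for which $\pi_n\to\pi$.

Let $\bar{\mathbb H}_n$ be the empirical survival function. In the decreasing order $i-1=n\bar{\mathbb H}_n(z_i)$, and (1) gives

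$$\frac{S_i}n=\frac{a(z_i)}n+f_0(z_i)\bar{\mathbb H}_n(z_i)+\big(\bar F_0(z_i)-z_if_0(z_i)\big)\int_{y>z_i}\frac{\pi_n(d\eta,dy)}\eta.$$

The functions $\bar{\mathbb H}_n(z)$ and $\int_{y>z}\eta^{-1}d\pi_n$ are monotone and converge pointwise to continuous limits. They therefore converge uniformly on each $[\delta,T]\subset(0,b)$. On that interval $g_\pi/\bar H$ is continuous and positive, so

$$\frac1n\sum_{z_i\in[\delta,T]}\log\frac{S_i}{M+i-1}\to\int_\delta^T\log\frac{g_\pi}{\bar H}\,dH.$$

Every ratio $S_i/(M+i-1)$ is a weighted average of $a(z_i)/M$ and of values $h_{\eta_j}(z_i)$ with $\eta_j>z_i$. Its logarithm is thus at most $\ell(z_i)$ in absolute value, and the omitted terms are negligible as $\delta\downarrow0$ and $T\uparrow b$. Part (a) and the strong law for $\log h$ finish the proof. □

### 3.3 Exponentially Many Runs

With $e^{rn}$ runs, only configurations with $J\le r$ are seen, and among these the weights favor small $I$. This truncation of a variational problem is the mechanism of the random energy model (Derrida, 1981; Ben Arous, Bogachev and Molchanov, 2005). For $0<r\le\infty$, put

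$$\gamma(r)=\inf\{I(\pi):\pi\in\mathcal C,\ J(\pi)<r\},\qquad\mathcal K_r=\{\pi\in\mathcal C:J(\pi)\le r,\ I(\pi)\le\gamma(r)\}.$$

By Lemma 3.1, $\gamma(r)$ is finite and $\mathcal K_r$ is compact and nonempty.

**Theorem 3.2** *Assume (B1) and (B2), and let $n^{-1}\log N\to r\in(0,\infty]$. For every open $O\supset\mathcal K_r$,*

$$\sum_sW_s\,1\{\pi_n(\omega^s)\in O\}\to1\quad\text{in probability}.$$

PROOF. Let $\hat\mu=N^{-1}\sum_sW(\omega^s)\delta_{\omega^s}$. Its expectation is $\mu_n$. We first bound its total mass $|\hat\mu|$ from below.

Take $\pi$ with $J(\pi)<r$, then $\epsilon$ with $J(\pi)+2\epsilon<r$, and $B$ as in Lemma 3.3. Since $R_n=W^{-1}\mu_n$, Lemmas 3.2 and 3.3 give, for large $n$,

$$R_n(\mathcal E_n\cap\{\pi_n\in B\})\ge e^{-n(J(\pi)+2\epsilon)}.$$

The number of runs in this event is binomial with mean tending to infinity. With probability tending to one it is at least half its mean, and then $|\hat\mu|\ge\frac12e^{-n(I(\pi)+3\epsilon)}$. Therefore

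$$\Pr\big(|\hat\mu|\ge e^{-nt}\big)\to1\quad\text{for every }t>\gamma(r).\tag{7}$$

By (7) and Markov's inequality, the runs in $\mathcal E_n^c$ have negligible normalized weight. By compactness, it remains to find for each $\pi\notin O$ a neighborhood $B$ such that the same is true of the runs in $\mathcal E_n\cap\{\pi_n\in B\}$.

If $I(\pi)>\gamma(r)$, choose $B$ closed with $\inf_BI>\gamma(r)$, and use Lemma 3.2, Markov's inequality and (7).

Otherwise $\pi\in\mathcal C$ and $J(\pi)>r$. For small $\epsilon$ and a small closed neighborhood $B$, Lemmas 3.2 and 3.3 give

$$N\,R_n(\mathcal E_n\cap\{\pi_n\in B\})\le Ne^{-n(J(\pi)-3\epsilon)}\to0.$$

In this case, with probability tending to one, there is no such run. □

**Remark 3.2** If $0<r<\kappa$, then $\Gamma_Q\notin\mathcal K_r$. Taking $O$ with $\Gamma_Q$ outside its closure shows that $|\hat\mu|$ is exponentially small in probability. The average weight then underestimates the marginal likelihood by an exponential factor.

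### 3.4 Consistency of the Estimator

Remark 3.2 does not show that $\hat P_n$ is inconsistent. A wrong joint law might have the right first marginal, and wrong marginals might average to the right one. We exclude these possibilities in turn, under one further assumption.

**(B3)** $\int\eta^{-1}dQ<\infty$, and $Q(0,\epsilon)>0$ for every $\epsilon>0$.

Equivalently, the density of $G$ is bounded and has a strict maximum at zero.

Given $\pi\in\mathcal C$ and $0<T<b$, define

$$q(\eta,z)=1\{z\le T\}\int_0^zh_\eta(y)\frac{h(y)}{g_\pi(y)}\,dy.$$

We need three properties of this function. First, on $(0,T]$ the density $h$ is bounded above and $g_\pi$ is bounded away from zero, by (2) and (B3). Hence

$$0\le q(\eta,z)\le CH_\eta(z).\tag{8}$$

Second, suppose $\pi'\in\mathcal C$ agrees with $\pi$ on $\{z>T\}$. The inequality $\log x\le x-1$ and Fubini's theorem give

$$w(\pi')-w(\pi)\le\int_0^T(g_{\pi'}-g_\pi)\frac h{g_\pi}\,dy=\int q\,d(\pi'-\pi).\tag{9}$$

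Third, $\bar F_0(y)-yf_0(y)>0$ near zero. By (1),

$$\eta\mapsto q(\eta,z)\text{ is strictly decreasing on }(z,\infty]\text{ for all small }z>0.\tag{10}$$

**Lemma 3.4** *Under (B3), $\gamma(\kappa)=0$.*

PROOF. Form $q$ from $\pi=\Gamma_Q$ and any $T$. Let $\pi^\beta\in\mathcal C$ have conditional laws proportional to $e^{-\beta q(\eta,z)}Q_z(d\eta)$. Since $q$ is bounded, as $\beta\downarrow0$ we have

$$I(\pi^\beta)\le D(\pi^\beta\|\Gamma_Q)=O(\beta^2),\qquad\int q\,d(\pi^\beta-\Gamma_Q)=-\beta\sigma^2+O(\beta^2).$$

Here $\sigma^2=\int\mathrm{Var}_{Q_z}q(\cdot,z)\,H(dz)$, which is positive by (10) because $Q$ is nondegenerate. By (9), $J(\pi^\beta)<\kappa$ for small $\beta$. □

Call $\pi\in\mathcal C$ *balanced* if $\pi(d\eta\mid z)=P_z(d\eta)$ for $H$-almost every $z$, where $P=P_\pi$.

**Lemma 3.5** *Assume (B3), and let $0<r<\kappa$ and $\pi\in\mathcal K_r$. Then $P_\pi\ne Q$, and $\pi$ is not balanced.*

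PROOF. Write $P=P_\pi$. Since $J(\pi)<\kappa$, we have $\pi\ne\Gamma_Q$, and so $0<I(\pi)<\infty$.

*Step 1: choice of $T$.* Let $\tilde\pi$ equal $\Gamma_Q$ on $\{z\le T\}$ and $\pi$ on $\{z>T\}$. Apply Lemma 3.1(a) with the mixing measure $H(T)Q+\bar H(T)P$. This gives

$$I(\tilde\pi)\le-H(T)\log H(T)-\bar H(T)\log\bar H(T)+\int_{z>T}\log\frac{d\pi}{d\Gamma_P}\,d\pi.$$

The right side tends to zero as $T\uparrow b$. Fix $T$ with $I(\tilde\pi)<I(\pi)$, and form $q$ from $\pi$ and $T$.

*Step 2: the form of $\pi$.* Consider the convex set of $\pi'\in\mathcal C$ that have finite $I$ and agree with $\pi$ on $\{z>T\}$. On it define the convex functions

$$\Phi_1(\pi')=I(\pi')-I(\pi),\qquad\Phi_2(\pi')=\Phi_1(\pi')+\int q\,d(\pi'-\pi).$$

They cannot both be negative, since by (9) that would give $J(\pi')<r$ and $I(\pi')<\gamma(r)$. The open convex set

$$\{(u_1,u_2):u_1>\Phi_1(\pi')\text{ and }u_2>\Phi_2(\pi')\text{ for some }\pi'\}$$

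can therefore be separated from the origin. We obtain $\beta\in[0,1]$ with $(1-\beta)\Phi_1+\beta\Phi_2\ge0$. In other words, $\pi$ minimizes $I(\pi')+\beta\int q\,d\pi'$. Step 1 shows that $\beta>0$.

Now $I(\pi')\le D(\pi'\|\Gamma_P)$, with equality at $\pi$. So $\pi$ also minimizes $D(\pi'\|\Gamma_P)+\beta\int q\,d\pi'$. By Fact 2.3(b) and (c), for $H$-almost every $z\le T$,

$$\pi(d\eta\mid z)=\frac{e^{-\beta q(\eta,z)}}{\zeta(z)}P_z(d\eta),\qquad\zeta(z)=\int e^{-\beta q(\eta,z)}P_z(d\eta).\tag{11}$$

*Step 3: $P\ne Q$.* Suppose that $P=Q$. Then $g_\pi\le h$, so $q(\eta,z)\ge H_\eta(z)$ for $z\le T$. For $\eta\le T$ it follows that

$$\int_0^\eta h_\eta(z)e^{-\beta q(\eta,z)}\,dz\le\int_0^1e^{-\beta u}\,du=:\rho<1.$$

By (8), $1-\zeta(z)\le Ch(z)^{-1}\int H_\eta(z)h_\eta(z)\,Q(d\eta)$. This tends to zero as $z\downarrow0$, by dominated convergence using (2) and (B3). Choose $\epsilon<T$ so that $\zeta\ge\sqrt\rho$ on $(0,\epsilon]$. Then (11) gives

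$$Q(0,\epsilon]=\pi(\eta\le\epsilon)\le\sqrt\rho\;Q(0,\epsilon],$$

which contradicts (B3).

*Step 4: $\pi$ is not balanced.* If it were, (11) would make $q(\cdot,z)$ constant $P_z$-almost everywhere, for almost every $z\le T$. By (10), $P$ would be degenerate, and so $J(\pi)=0$ by Lemma 3.1(c). For small $t>0$, the measure $(1-t)\pi+t\Gamma_Q$ would then have $J<r$ and $I\le(1-t)I(\pi)<\gamma(r)$. This is impossible. □

The next lemma concerns the largest normalized weight, whose expectation was proposed as a diagnostic by Chatterjee and Diaconis (2018). The idea is that if all the weights were small, a run selected by weight would be nearly invariant in law under a Gibbs update. Its limit would then be balanced.

**Lemma 3.6** *Assume (B3), and let $n^{-1}\log N\to r\in(0,\kappa)$. Then $\liminf\mathrm E\max_sW_s>0$.*

PROOF. Suppose that $\max_sW_s\to0$ in probability along a subsequence. Select one run $\omega$ with probabilities $W_s$, and let $\Sigma$ be the total unnormalized weight of the others. Then $W(\omega)/\Sigma\to0$ in probability. If $\lambda$ is the law of a sum of $N-1$ independent weights, then $(\omega,\Sigma)$ has law

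$$\frac N{W(\omega)+\Sigma}\;\mu_n(d\omega)\,\lambda(d\Sigma).\tag{12}$$

Choose $i$ uniformly from $\{1,\dots,n\}$. Obtain $\omega'$ from $\omega$ by redrawing $\eta_i$ from its conditional law under $\mu_n$, which is proportional to

$$h_\eta(z_i)\Big[\alpha+\sum_{j\ne i}\delta_{\eta_j}\Big](d\eta).\tag{13}$$

We claim that $W(\omega')/W(\omega)$ is bounded in probability. It suffices to bound it when $z_i$ lies in a fixed interval $[\delta,T]\subset(0,b)$. The sums $S_j$ with $j\le i$ are unchanged. For $j>i$ and large $n$, (2) shows that $S_j\ge cn$ for some $c>0$, and that $S_j$ increases by at most $\max_{[0,T]}f_0+1/\delta$. The product of the $S_j$ thus increases by a bounded factor. The factors $A$ change at no more than three indices, all at least $i$, and there $|\log A|\le\ell_0(T)$. This proves the claim.

The update is reversible for $\mu_n$. By (12), the law of $(\omega',\omega,i,\Sigma)$ has density

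$$\frac{W(\omega)+\Sigma}{W(\omega')+\Sigma}$$

with respect to the law of $(\omega,\omega',i,\Sigma)$. This density tends to one in probability, so the total variation distance between the two laws tends to zero. Also $\pi_n(\omega)$ and $\pi_n(\omega')$ differ by at most $2/n$ in total variation norm. Hence, for continuous $F$ and $f$,

$$\mathrm E\Big[F(\pi_n(\omega))\,\{f(\eta_i,z_i)-f(\eta_i',z_i)\}\Big]\to0.\tag{14}$$

Pass to a further subsequence along which $\pi_n(\omega)$ converges in law to a random $\pi$. By Theorem 3.2, $\pi\in\mathcal K_r$ almost surely.

Given $\omega$, the mean of $f(\eta_i,z_i)$ is $\int f\,d\pi_n$. For the other term, use (13), Fact 2.1 and the fact that $H$ is nonatomic. Along any deterministic sequence of configurations with $\pi_n\to\pi$, the conditional mean of $f(\eta_i',z_i)$ tends to $\iint f(\eta,z)P_z(d\eta)H(dz)$, where $P=P_\pi$. The extended continuous mapping theorem turns (14) into

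$$\mathrm E\Big[F(\pi)\Big\{\int f\,d\pi-\iint f(\eta,z)\,P_z(d\eta)H(dz)\Big\}\Big]=0.$$

As $F$ and $f$ are arbitrary, $\pi$ is almost surely balanced. This contradicts Lemma 3.5. □

**Theorem 3.3** *Assume (B1), (B2) and (B3), and let the data be processed in decreasing order. Then $\hat P_n$ is consistent if and only if*

$$\liminf_{n\to\infty}\frac{\log N_n}n\ge\kappa,$$

*where $\kappa\in(0,1-\log2]$ is given by (4). Without (B3), strict inequality is still sufficient.*

PROOF. It is enough to consider subsequences along which $n^{-1}\log N$ has a limit $r\in[0,\infty]$.

If $r>\kappa$, then $\gamma(r)=0$ by Lemma 3.1. Under (B3) the same holds for $r=\kappa$, by Lemma 3.4. In both cases $\mathcal K_r=\{\Gamma_Q\}$, and Theorem 3.2 gives consistency. If $r=0$, Theorem 3.1 gives inconsistency.

Now let $0<r<\kappa$, and suppose that $\hat P_n$ is consistent. Along a further subsequence, for almost every data sequence,

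$$\tilde P:=\sum_sW_sP^s\to Q$$

in conditional probability. Fix such a data sequence. Let $\|\cdot\|$ be the bounded Lipschitz norm for a metric on $[0,\infty]$. Deleting the last run and renormalizing changes $\tilde P$ by at most $2W_N$ in norm, and $\mathrm EW_N=1/N$. So the weighted mean of $N-1$ independent runs also tends to $Q$.

Next delete the heaviest run instead, breaking ties by independent uniform marks. The remaining runs have density $NU$ with respect to $N-1$ independent runs, where $U$ is the conditional probability that a further run would beat them all. Under the independent law, $U$ is distributed as the minimum of $N-1$ uniform variables, so $\mathrm E(NU)^2\le2$. By the Cauchy–Schwarz inequality, the weighted mean $\tilde P'$ of the remaining runs tends to $Q$ in probability as well.

Let $*$ be the index of the heaviest run. From

$$\tilde P-Q=W_*(P^*-Q)+(1-W_*)(\tilde P'-Q)$$

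we get $W_*\|P^*-Q\|\to0$ in probability. By Lemma 3.5 and compactness, there is $\delta>0$ with $\|P_\pi-Q\|>\delta$ on $\mathcal K_r$. Theorem 3.2 then gives $W_*1\{\|P^*-Q\|\le\delta\}\to0$ in probability. Together these show that $W_*\to0$ in probability, which contradicts Lemma 3.6. □

## 4 Comparison with the Unordered Case

### 4.1 The Unordered Scheme

The following proposition shows that the exponent $\kappa$ is caused by the ordering.

**Proposition 4.1** *Assume (B1) and (B2), and let $z_i=Z_i$. Then $\hat P_n$ is consistent whenever $\liminf n^{-1}\log N>0$.*

PROOF. Draw the data, and then draw $\omega$ from the exact posterior. The pairs $(\eta_i,Z_i)$, $i\le n$, are exchangeable. By Remark 3.1, the empirical law of all $n$ scales tends to $Q$ in probability. By exchangeability, so does that of the first $i-1$ scales whenever $i=i_n\to\infty$. Fact 2.1 then shows that

$$\frac{S_i}{(M+i-1)h(Z_i)}\to1\quad\text{in probability}.$$

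The positive part of the logarithm of this ratio is at most $2\ell(Z_i)$, so its mean tends to zero. Averaging over $i$ and using Lemma 3.3(a), we find that $n^{-1}\log^+W\to0$ in probability.

Choose $0<\epsilon<\liminf n^{-1}\log N$, and let $B_n=\{W\le e^{\epsilon n}\}$. The posterior probability of $B_n$ tends to one, and so $n^{-1}\log\mu_n(B_n)\to0$ in probability. Given the data, $\hat\mu(B_n)$ has mean $\mu_n(B_n)$ and variance at most $e^{\epsilon n}\mu_n(B_n)/N$. By Chebyshev's inequality, $\Pr(|\hat\mu|\ge e^{-nt})\to1$ for every $t>0$. On the other hand, Lemma 3.2 and Markov's inequality show that $\hat\mu(\pi_n\notin O)$ is exponentially small for every neighborhood $O$ of $\Gamma_Q$. □

### 4.2 An Example

In the example of [S], $F_0$ is the unit exponential, $\alpha(d\eta)=M\eta e^{-\eta}d\eta$ and $a\equiv M$. The density of $\phi_z$ is proportional to $p(\eta)=\max(1,\eta)e^{-\eta}$ on $(z,\infty)$. Thus

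$$A(z,\eta)=e^{-z}\,\frac{1+\eta-z}{\max(1,\eta)}\int_z^\infty p(y)\,dy.$$

The middle factor lies between $1/(1+z)$ and $2$, and the integral lies between $e^{-z}$ and $2$. So $|\log A|\le C(1+z)$, and (B1) and (B2) hold whenever $G$ has a bounded density.

The true $G$ is folded normal with scale $4$. If $u$ is its density, then $Q(d\eta)=\eta^2u(\eta)\,d\eta/16$, and (B3) holds. Under $\Gamma_Q$, the mean of $1/\eta$ given $Z>z$ is $u(z)/\bar G(z)-z/16$. Substituting in $\kappa=w(\Gamma_Q)$ gives

$$\kappa=\int_0^\infty e^{-z}(\bar G+u)\,\log\frac{1+(1-z)(u/\bar G-z/16)}{\bar G+u}\;dz.$$

Numerical quadrature gives $\kappa\approx0.015$.

The computation in [S] has $n=100$ and $N=10^4$, so that $n^{-1}\log N\approx0.092$. This is well above the threshold, in agreement with the good results reported there. Taking the asymptotic exponent as a rough guide, the same $N$ reaches the threshold near $n=600$, and $n=5000$ calls for about $10^{33}$ runs. With $N$ fixed, or polynomial in $n$, the estimated survival function converges to $e^{-z}$ by Theorem 3.1.

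## 5 Concluding Remarks

Putting the data in decreasing order leaves the Bayes estimator unchanged, but it changes the cost of computing it. Under (B1)–(B3), the same $e^{rn}$ runs, with $0<r<\kappa$, give a consistent estimator from the data as observed and an inconsistent one from the ordered data. For large samples these results favor omitting the ordering, although Proposition 4.1 concerns only the exponential scale and gives no rate of convergence.

Three questions remain. We have proved necessity at every $r<\kappa$ only under (B3); for other nondegenerate $Q$ we have Theorem 3.1 and Remark 3.2. We do not know whether $\mathcal K_r$ is always a single point. Finally, Theorem 3.1 covers any resampling rule with $(m+1)\log N=o(n)$, but it does not cover resampling at every step, and the threshold with resampling may differ from $\kappa$.

## References

[S] The source paper, on Bayesian estimation of $G$ from a sample with survival function $(1-F_0)(1-G)$. The estimator is in its Section 3.2, and the ordered scheme and example are in its Section 4.

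Ben Arous, G., Bogachev, L. V. and Molchanov, S. A. (2005). Limit theorems for sums of random exponentials. *Probab. Theory Related Fields* 132, 579–612.

Bezáková, I., Sinclair, A., Štefankovič, D. and Vigoda, E. (2012). Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica* 64, 606–620.

Blackwell, D. and MacQueen, J. B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* 1, 353–355.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28, 1099–1135.

Derrida, B. (1981). Random-energy model: an exactly solvable model of disordered systems. *Phys. Rev. B* 24, 2613–2626.

Diaconis, P. and Kolesnik, B. (2021). Randomized sequential importance sampling for estimating the number of perfect matchings in bipartite graphs. *Adv. in Appl. Math.* 131, 102247.

Dupuis, P. and Ellis, R. S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations.* Wiley, New York.

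Escobar, M. D. (1994). Estimating normal means with a Dirichlet process prior. *J. Amer. Statist. Assoc.* 89, 268–277.

Fong, E. and Lehmann, B. (2022). A predictive approach to Bayesian nonparametric survival analysis. arXiv:2202.10361.

Hairault, A., Robert, C. P. and Rousseau, J. (2022). Evidence estimation in finite and infinite mixture models and applications. arXiv:2205.05416.

Kong, A., Liu, J. S. and Wong, W. H. (1994). Sequential imputations and Bayesian missing data problems. *J. Amer. Statist. Assoc.* 89, 278–288.

Liu, J. S. (1996). Nonparametric hierarchical Bayes via sequential imputations. *Ann. Statist.* 24, 911–930.

Lo, A. Y. (1984). On a class of Bayesian nonparametric estimates: I. Density estimates. *Ann. Statist.* 12, 351–357.

Schwartz, L. (1965). On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4, 10–26.
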